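# Length Optimization under Every Covariate Shift at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Length-optimized conformal prediction guarantees coverage under a whole class of covariate shifts, but it minimizes length only under the unshifted distribution. We ask whether one valid prediction rule can be short under every shift in the class. For an arbitrary class, we determine the exact worst-case trade-off between the coverage and the length that this costs. In particular, one rule with miscoverage $\alpha$ is, under every shift, at least as short as every rule with miscoverage $\alpha/\Lambda$. Here $\Lambda$ is a maximal-leakage constant of the class, and it cannot be lowered. It is at most $d$ for a $d$-dimensional class. For affine shifts it equals $p+1$ on the $p$-dimensional cube, but $2$ on the Euclidean ball of any dimension. It is also finite for natural infinite-dimensional classes. On finite instances, the factor $\Lambda$ is attained with polynomially many calls to a length optimizer, which yields an algorithm with finite-sample guarantees.

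## 1 Introduction

Let $(X,Y)$ be drawn from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. Conformal prediction uses calibration data to build sets $C(x)\subseteq\mathcal Y$ that miss the label with probability at most $\alpha$. Gibbs, Cherian and Candès [2] require this to remain true when the law of $X$ is reweighted by any nonnegative member of a linear class $\mathcal F$. Kiyani, Pappas and Hassani [1] minimize average length under such constraints. They call this the Primary Problem and address it with an algorithm named CPL.

The two halves of that problem concern different populations. The constraints range over all the shifts, while the objective averages over the calibration distribution alone. If a shift occurs, coverage is protected but length is not. This leads us to ask: *can one valid rule be as short, under each shift, as the valid rule optimized for that shift?*

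**Example.** Let $X\in\{1,2,3\}$ have probabilities proportional to $99,1,99$. Given $X$, let $Y$ be uniform on an interval of length $20000$, $10000$ or $1$, respectively. Require 90% coverage in the groups $G_1=\{1,2\}$ and $G_2=\{2,3\}$. If $e_x$ is the miscoverage at $x$, the constraints read $99e_1+e_2\le10$ and $e_2+99e_3\le10$. Consider two rules that meet both with equality.

| Rule | Mean length in $G_1$ | Mean length in $G_2$ |
|---|---|---|
| Solution of the Primary Problem ($e_2=0$) | 17900 | 100.89 |
| Alternative ($e_2=1$) | 18000 | 0.90 |

The example shows three things. (i) The length-optimal rule can be a hundred times longer than necessary in a group that it protects. (ii) No rule is best for both groups, because they share a miscoverage budget. (iii) A rule that is nearly best for both may still exist.

**Contributions.**

- We compare a rule of miscoverage $\alpha$ with all rules of miscoverage $\beta\le\alpha$, allowing a factor $\rho$ in length. Theorem 1 identifies exactly the triples $(\alpha,\beta,\rho)$ for which one rule can always win under all shifts.
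- Corollary 2 gives the two endpoints of this trade-off in closed form, and Section 5 evaluates them.
- Theorem 3 reduces the construction to ordinary length optimization, with no loss in the constant. Theorem 4 is its finite-sample version.

**Further Related Work.**

**Length optimality.** The works [1, 3, 4] optimize size under one covariate distribution. Yang and Jin [5] note that with several sources there is no canonical distribution over which to average size. They turn to a pointwise program with full conditional coverage constraints. We are not aware of earlier work that competes with the separate optima of all shifts.

**Combining valid sets.** The closest work is by Hegazy, Aolaritei, Jordan and Dieuleveut [6], building on [7]. They show that stable selection among valid sets inflates miscoverage from $\beta$ to $e^\eta\beta+\tau$, and they optimize the selection among a given list of sets. Our coverage accounting is theirs, and our votes are a rescaled form of the randomized votes of [8]. Always selecting the smallest of the shift-optimal sets costs a Bonferroni factor equal to the number of extreme shifts, which is infinite already for affine shifts on a disc. We determine the inflation that is actually needed, with a lower bound against all rules.

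**Multiple sources and groups.** Mixing predictors by the posterior probability of their source is due to Mansour, Mohri and Rostamizadeh [9], and it is the first step of our upper bound. Multi-group learning [10, 11] also competes with a different hypothesis in each group. It has no shared constraint, so no price of our kind arises.

**Information measures.** Our constants are built from maximal leakage [12] and the Doeblin coefficient [13]. When the shifts sum to a fixed function, the quantity defining $\Lambda$ is the information storability of Matsumoto and Kimura [14]. They obtain the dimension bound and the values for balls and quantum state spaces. The constant $1+T/2$ in Section 5 is the magnitude of an interval [15]. What is new is the role of these quantities as the exact price of short prediction sets.

## 2 Problem Formulation

### 2.1 Preliminaries on validity and length under a shift

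Length is measured by a $\sigma$-finite measure $\nu$ on $\mathcal Y$, such as Lebesgue or counting measure. We assume that $Y$ given $X=x$ has a density $p(y|x)$ with respect to $\nu$. A *rule* is a measurable map $C:\mathcal X\times\mathcal Y\to[0,1]$, where $C(x,y)$ is the probability that the set at $x$ contains $y$.

A *shift* is a bounded measurable function $w\ge0$ on $\mathcal X$. Define

$$\mathrm{len}_w(C)=\mathbb E\int w(X)\,C(X,y)\,d\nu(y),\qquad \mathrm{err}_w(C)=\mathbb E\big[w(X)(1-C(X,Y))\big].$$

Dividing by $\mathbb Ew(X)$ gives the mean length and the miscoverage under the shifted distribution.

**Validity.** Given a class $\mathcal G$ of shifts, a rule is *$\alpha$-valid* if $\mathrm{err}_f(C)\le\alpha\,\mathbb Ef(X)$ for all $f\in\mathcal G$. The constraints in [1] are equalities. Exactly valid rules are among our competitors, but our own rule must be allowed to overcover (Proposition 6).

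**Length.** We evaluate length under a convex cone $\mathcal W\ne\{0\}$ of shifts. The setting of [1] is $\mathcal G=\mathcal W=\mathcal F_+$, the nonnegative members of a $d$-dimensional space $\mathcal F$ of bounded functions.

### 2.2 Problem Statement

Let $L_w(\beta)$ be the infimum of $\mathrm{len}_w$ over all $\beta$-valid rules. Fix $0<\beta\le\alpha<1$ and $1\le\rho<\infty$.

> **Simultaneous Problem.** Find an $\alpha$-valid rule $C$ such that
> $$\mathrm{len}_w(C)\le\rho\,L_w(\beta)\qquad\text{for all }w\in\mathcal W.$$

The competitor knows the shift but must still be valid for all of $\mathcal G$. Otherwise it could ignore a small, very noisy protected group, which no valid rule can do.

## 3 Minimax Formulations

### 3.1 The Equivalent Minimax Formulation

Consider a finite tuple $\mathbf w=(w_1,\dots,w_J)$ of members of $\mathcal W$ whose sum $\bar w$ is not identically zero. On $\{\bar w>0\}$, put

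$$\pi_j(x)=w_j(x)/\bar w(x).$$

This is the posterior probability that $x$ came from the $j$th shift. Whenever $\pi_j(x)$ appears, $x$ ranges over $\{\bar w>0\}$.

> **Minimax Problem.**
> $$\alpha^*(\beta,\rho)=\sup_{\mathbf w}\ \min_{c_0,\dots,c_J\ge0}\Big\{c_0+\beta\sum_{j=1}^Jc_j\ :\ c_0+\sum_{j=1}^J\min\{c_j,\rho\,\pi_j(x)\}\ge1\ \text{ for all }x\Big\}.$$

This problem involves neither $\mathcal D$ nor $\mathcal Y$. One part of our main result uses the following assumption.

**Assumption 1.** $\mathcal F$ is a finite-dimensional space of bounded continuous functions on a topological space $\mathcal X$, and every nonzero member of $\mathcal F_+$ is positive on a dense set.

It holds, for example, for polynomial or real-analytic features on a cube or a ball.

**Theorem 1 (Exact trade-off).**

1. If $\alpha\ge\alpha^*(\beta,\rho)$, the Simultaneous Problem has a solution for every $\mathcal D$ and every $\mathcal G$.
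2. If $\alpha<\alpha^*(\beta,\rho)$, it has no solution for some regression distribution ($\mathcal Y=\mathbb R$ with Lebesgue measure). This holds in each of two cases:
   - (a) $\mathcal W$ is arbitrary and $\mathcal G=\{1\}$, which is marginal coverage;
   - (b) $\mathcal G=\mathcal W=\mathcal F_+$ and Assumption 1 holds.

The variables have a direct meaning. Take one competitor for each shift $w_j$. At $x$, use the $j$th competitor with probability at most $c_j$ and at most $\rho\pi_j(x)$. The first cap protects coverage and the second protects length. Any leftover probability, at most $c_0$, goes to the empty set. Part 2 says that no other construction does better in the worst case.

Some assumption is needed in (b), since for disjoint groups the problem separates and there is no price.

The endpoints of the trade-off are governed by

$$\Lambda(\mathcal W)=\sup_{\mathbf w}\sum_j\sup_x\pi_j(x),\qquad R(\mathcal W)=\sup_{\mathbf w}\Big(\sum_j\inf_x\pi_j(x)\Big)^{-1}.$$

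**Corollary 2.**

1. *Paying in coverage only.* We have $\alpha^*(\beta,1)\le\Lambda\beta$, and $\alpha^*(\beta,1)/\beta\to\Lambda$ as $\beta\to0$.
2. *Paying in length only.* We have $\alpha^*(\alpha,\rho)\le\alpha$ if and only if $\rho\ge R$.

Thus, if $\Lambda<\infty$, some $\alpha$-valid rule satisfies $\mathrm{len}_w(C)\le L_w(\alpha/\Lambda)$ for all $w\in\mathcal W$. In cases (a) and (b), no smaller constant works for all $\alpha$ and $\mathcal D$.

### 3.2 Relaxed Minimax Formulation using Votes

Theorem 1 is not an algorithm. Even finding a shift and a competitor that beat a given rule is a bilinear maximization. We now relax that maximization to a linear program.

Given rules $C_j$ and numbers $c_j\ge0$, the *vote* of weight $\sum_jc_j$ is the rule

$$\Big(1-\sum_jc_j(1-C_j)\Big)_+.$$

A vote of weight $k$ among $\beta$-valid rules is $k\beta$-valid.

A *finite instance* has a finite set $\mathcal X$ and a finite set $\mathcal Z$ of cells. A cell $z$ is a block of labels over a covariate $x_z$, and it has a size $a_z\ge0$. A rule is described by its exclusion vector $M=1-C\in[0,1]^{\mathcal Z}$, so that

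$$\mathrm{len}_w(C)=\sum_za_z\,w(x_z)(1-M_z).$$

Let $\mathcal C$ be a finite nonempty family of competitors, possibly exponentially large. Let $P$ be the set of nonnegative vectors lying coordinatewise below a convex combination of their exclusion vectors.

A shift $w$ and a competitor $M$ determine the products $W_z=M_zw\in\mathcal W$. In the manner of Sherali and Adams [16], we keep only linear constraints on these products:

$$\mathcal Q=\Big\{(w,(W_z)_z):\ w,W_z\in\mathcal W,\ \ \sum_xw(x)=1,\ \ (W_z(x))_{z}\in w(x)P\ \text{ for all }x\in\mathcal X\Big\}.$$

> **Relaxed Minimax Problem.** Minimize $k\ge1$ over pairs $(k,m)$ with $m\in kP\cap[0,1]^{\mathcal Z}$ and
> $$g(m;w,W):=\sum_za_z\big(W_z(x_z)-w(x_z)m_z\big)\le0\qquad\text{for all }(w,W)\in\mathcal Q.$$

### 3.3 Theoretical Guarantees for the Relaxed Minimax Problem

A *length oracle* takes rational weights $u_z\ge0$ and returns a member of $\mathcal C$ minimizing $\sum_zu_z(1-M_z)$. This is the single-objective problem of [1] with a reweighted length.

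**Theorem 3.** On a finite instance:

1. The Relaxed Minimax Problem is feasible with $k=\Lambda(\mathcal W)$. Every feasible pair $(k,m)$ yields a vote $C$ of weight $k$ among members of $\mathcal C$ such that $\mathrm{len}_w(C)\le\mathrm{len}_w(C')$ for all $w\in\mathcal W$ and $C'\in\mathcal C$.
2. Suppose the data are rational and $\mathcal W$ is given by linear inequalities. Then such a vote, of weight at most $\Lambda(\mathcal W)$, can be computed with a length oracle. The time and the number of oracle calls are polynomial in the bit sizes of the instance, of $\mathcal W$, and of a single competitor.

The relaxation strengthens the adversary, yet the optimal constant survives. If $\mathcal G=\mathcal W=\mathcal F_+$ and the competitors are the vertices of the polytope of $\beta$-valid rules, the oracle is a linear program. The whole construction then runs in polynomial time.

## 4 Finite Sample Setting: The Main Algorithm

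Let $\mathcal G=\mathcal W$ lie in a $d$-dimensional space $\mathcal F$, and suppose $\nu(\mathcal Y)=\Gamma<\infty$. As in [1], fix a score $S$ and a class $\mathcal H$ of thresholds, and write $C_h^S(x)=\{y:S(x,y)\le h(x)\}$.

Let $\mathcal H$ be countable, with pseudo-dimension at most $V$, where $V\ge1$. Assume that $\mathcal Y$ is finite or that the thresholds lie on a finite grid. An i.i.d. sample $(X_i,Y_i)_{i\le n}$ then defines a finite instance, whose cells over $X_i$ are the labels or the score bins. Set

$$\varepsilon=2\sqrt{\frac{2V\ln(n+2)}n}+\sqrt{\frac{d\ln(3n)+\ln(4/\delta)}{2n}}+\frac2n.$$

> **Algorithm 1.** Input: $\alpha$, $\delta$, and a number $k\ge\Lambda(\mathcal W)$.
>
> 1. Let $\widehat{\mathcal H}$ consist of the $h\in\mathcal H$ such that
> $$\frac1n\sum_if(X_i)\Big(\mathbf 1[S(X_i,Y_i)>h(X_i)]-\frac\alpha k\Big)\le\varepsilon\|f\|_\infty\quad\text{for all }f\in\mathcal W.$$
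> If there are none, output $\mathcal Y$.
> 2. Apply Theorem 3 to the sample, with competitors $\widehat{\mathcal H}$. Obtain thresholds $h_j$ and weights $c_j$ with $\sum_jc_j\le k$.
> 3. At a test point $x$, draw $U$ uniformly from $[0,1]$ and output
> $$\widehat C(x)=\Big\{y:\sum_jc_j\mathbf 1[S(x,y)>h_j(x)]\le U\Big\}.$$

The output is again a sublevel set of the score. The set $\widehat{\mathcal H}$ is accessed only through the oracle.

The choice $k=d$ is always allowed, by Proposition 5. With it, step 2 may use the larger, polyhedral cone of all members of $\mathcal F$ that are nonnegative on the sample. Part 2 of Theorem 3 then applies.

### 4.1 Finite Sample Guarantees

**Theorem 4.** With probability at least $1-\delta$, the following hold for all $w\in\mathcal W$:

1. $\mathrm{err}_w(\widehat C)\le\alpha\,\mathbb Ew(X)+2k\varepsilon\|w\|_\infty$.
2. $\mathrm{len}_w(\widehat C)\le\mathrm{len}_w(C_h^S)+2k\Gamma\varepsilon\|w\|_\infty$ for every $h\in\mathcal H$ such that $C_h^S$ is $(\alpha/k)$-valid.

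No realizability or smoothness is assumed. The error does not depend on the number of thresholds in the vote.

## 5 Case Studies

We report no experiments. Instead we compute the price for three kinds of class.

### 5.1 Part I: Finite-Dimensional Classes

**Proposition 5.** If $\mathcal W$ lies in a $d$-dimensional space, then $\Lambda\le d$. If $\mathcal W=\mathcal F_+$ is not a single ray, then $\alpha^*(\beta,\rho)\ge\min\{1,2\beta\}$ for every $\rho$. For the following cones $\mathcal F_+$, we have $\alpha^*(\beta,\rho)=\min\{1,\Lambda\beta\}$ for all $\beta$ and $\rho$.

| $\mathcal F$ | $d$ | $\Lambda$ |
|---|---|---|
| Affine functions on $[0,1]^p$ | $p+1$ | $p+1$ |
| Affine functions on the unit ball of $\mathbb R^p$ | $p+1$ | $2$ |
| Quadratic forms on the unit sphere of $\mathbb R^r$ | $r(r+1)/2$ | $r$ |

All three classes satisfy Assumption 1, so each has an abrupt threshold. Against competitors with miscoverage $\alpha/\Lambda$, length ratio $1$ is achievable. Against competitors with any larger miscoverage, no finite ratio can be guaranteed.

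### 5.2 Part II: Group-Conditional Coverage

Group indicators generally fall outside Assumption 1. When $d$ indicators generate $\mathcal F_+$, the upper bound $d$ is Bonferroni's. It is sharp even for Gaussian noise.

**Proposition 6.** Let $\mathcal G=\mathcal W=\mathcal F_+$, where $\mathcal F$ is spanned by group indicators. Fix any $\rho$.

1. If $\beta>\alpha/d$, there are $d$ groups and a regression with Gaussian noise for which the Simultaneous Problem has no solution.
2. For every $0<\beta\le\alpha<1$, there are three groups and a regression with Gaussian noise for which no solution has coverage exactly $1-\alpha$ in each group. This holds even against competitors with coverage exactly $1-\beta$ in each group.

### 5.3 Part III: Infinite-Dimensional Classes

**Proposition 7.** Let $\mathcal X=[0,T]$.

1. For the shifts whose logarithm is $1$-Lipschitz, together with $0$, we have $\Lambda=1+T/2$.
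2. For the shifts with $\sup w\le B\inf w$, where $B>1$, and for $1\le\rho\le B$,
$$\lim_{\beta\to0}\frac{\alpha^*(\beta,\rho)}\beta=\sup_\beta\frac{\alpha^*(\beta,\rho)}\beta=\Big(\sqrt{B\rho}-\sqrt{(B-1)(\rho-1)}\Big)^2.$$

In the first class a shift can vary by a factor $e^T$, but the price is only linear in $T$.

## 6 Conclusion and Discussion

The cost of being short under every shift is determined by how well a covariate can distinguish the shifts from one another. It is at most the dimension of the class and can be much smaller.

There are three limitations. The price is a worst case over distributions, and a given distribution may pay less. Our rules are randomized. Theorem 3 needs an exact length oracle, which gradient methods such as CPL only approximate. Handling approximate oracles, and computing the trade-off efficiently for $\rho>1$, remain open.

## A Outline

Appendix B records two facts about the Minimax Problem. Appendices C, D and E prove the results of Sections 3, 4 and 5.

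## B Technical Lemmas

For $A\subseteq\{1,\dots,J\}$, put $b(x,A)=1-\rho\sum_{j\notin A}\pi_j(x)$.

**Lemma 8.** The constraints of the Minimax Problem are equivalent to

$$c_0+\sum_{j\in A}c_j\ge b(x,A)\qquad\text{for all }x\text{ and }A.\tag{1}$$

*Proof.* The sum $\sum_j\min\{c_j,\rho\pi_j\}$ is the minimum over $A$ of $\sum_{j\in A}c_j+\rho\sum_{j\notin A}\pi_j$. ∎

**Lemma 9.** Suppose that for every $\eta>0$ some $J$-tuple has $\sup_x\pi_j(x)\ge1-\eta$ for all $j$. Then $\Lambda\ge J$, and $\alpha^*(\beta,\rho)\ge\min\{1,J\beta\}$ for every $\rho$.

*Proof.* The first claim is immediate. Taking $A=\{j\}$ in (1) gives $c_0+c_j\ge1-\rho\eta$. Hence

$$c_0+\beta\sum_jc_j\ge\min\{1,J\beta\}\Big(c_0+\frac1J\sum_jc_j\Big)\ge\min\{1,J\beta\}(1-\rho\eta).$$

Let $\eta\to0$. ∎

## C Proofs of Section 3

### Proof of Theorem 1, part 1

*Step 1: finitely many competitors, on average.* Fix a tuple $\mathbf w$ and $\beta$-valid rules $C_1,\dots,C_J$. Choose a feasible $c$ with $c_0+\beta\sum_jc_j\le\alpha$. On $\{\bar w>0\}$ define

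$$q_j=\frac{\min\{c_j,\rho\pi_j\}}{\max\{1,\sum_i\min\{c_i,\rho\pi_i\}\}},\qquad C=\sum_jq_jC_j,$$

and put $C=1$ elsewhere. We have $q_j\le c_j$, $q_j\le\rho\pi_j$ and $0\le1-\sum_jq_j\le c_0$. Therefore, at every $(x,y)$,

$$1-C\le c_0+\sum_jc_j(1-C_j),\qquad \bar w\,C\le\rho\sum_jw_jC_j.$$

The first inequality shows that $C$ is $\alpha$-valid. The second gives

$$\sum_j\mathrm{len}_{w_j}(C)\le\rho\sum_j\mathrm{len}_{w_j}(C_j).\tag{2}$$

*Step 2: compactness.* Regard the set $\mathcal V$ of $\alpha$-valid rules as a subset of $L^\infty(\mathcal D_X\otimes\nu)$. Each function $f(x)p(y|x)$ is integrable, so $\mathcal V$ is convex and weak-$*$ compact. Each $\mathrm{len}_w$ is weak-$*$ lower semicontinuous, being a supremum of integrals over sets of finite measure.

By the finite intersection property, it suffices to treat finitely many pairs $(w_j,C_j)$ with $w_j\ne0$, $C_j$ $\beta$-valid, and $t_j:=\rho\,\mathrm{len}_{w_j}(C_j)<\infty$. We must show that $t=(t_j)$ belongs to

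$$\mathcal U=\{u\in\mathbb R_+^J:\ \text{some }C\in\mathcal V\text{ has }\mathrm{len}_{w_j}(C)\le u_j\text{ for all }j\}.$$

*Step 3: separation.* The set $\mathcal U$ is convex and upward closed, and it is closed by Step 2. For any $\lambda\in(0,\infty)^J$, apply (2) to the tuple $(\lambda_jw_j)$. This gives $u\in\mathcal U$ with $\langle\lambda,u\rangle\le\langle\lambda,t\rangle$.

If $t\notin\mathcal U$, strict separation gives $\lambda\ge0$ with $\inf_{u\in\mathcal U}\langle\lambda,u\rangle>\langle\lambda,t\rangle$. Since $\mathcal U\subseteq\mathbb R^J_+$, this persists when a small positive number is added to every $\lambda_j$. That is a contradiction. ∎

### Proof of Theorem 1, part 2

*Step 1: a finite certificate.* Choose a tuple whose inner minimum exceeds $\alpha$. No point of the compact set $\{c\ge0:c_0+\beta\sum_jc_j\le\alpha\}$ satisfies all of (1). So finitely many constraints $(x_i,A_i)$, $1\le i\le N$, already exclude that set.

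Linear programming duality gives $\theta_i\ge0$ with

$$\sum_i\theta_i\le1,\qquad\sum_{i:\,j\in A_i}\theta_i\le\beta\ \ \text{for all }j,\qquad\sum_i\theta_i\,b(x_i,A_i)>\alpha.\tag{3}$$

Discard the indices with $\theta_i=0$. Shrink $\theta$ slightly, so that all inequalities in (3) are strict.

*Step 2: making one coverage constraint binding.* In case (a), let $f_0=1$.

In case (b), $\mathcal F_+$ is a closed pointed cone. It has a compact base, and that base has an exposed point. So there are a nonzero $f_0\in\mathcal F_+$ and a linear functional $\varphi$ with $\varphi(f_0)=0$ and $\varphi>0$ on $\mathcal F_+\setminus\mathbb R_+f_0$. By Assumption 1, we may move the $x_i$ so that $f_0(x_i)>0$ and $\bar w(x_i)>0$ while (3) still holds.

Add an index $0$ with $x_0=x_1$, $A_0=\emptyset$ and $\theta_0=1-\sum_{i\ge1}\theta_i$. Put $s_i=\theta_i/f_0(x_i)$ and

$$v_j(f)=\sum_{i\ge0}s_if(x_i)\big(\mathbf 1[j\in A_i]-\beta\big).$$

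By (3), $v_j(f_0)<0$ for all $j$. We claim that for each $\eta>0$ there is a finitely supported measure $\xi\ge0$ on $\mathcal X$ with

$$\int f_0\,d\xi\le\eta,\qquad v_j(f)\le\beta\int f\,d\xi\quad\text{for all }f\in\mathcal G\text{ and all }j.\tag{4}$$

In case (a), take $\xi=0$.

In case (b), let $K=\{f\in\mathcal F_+:\|f\|_\infty=1\}$. The part of $K$ where $\max_jv_j\ge0$ is compact and misses the ray of $f_0$. So $\varphi$ is bounded below there by a positive number. Hence $\beta t\varphi>\max_jv_j$ on all of $K$ when $t$ is large.

By the bipolar theorem, $t\varphi$ is a limit of nonnegative combinations of point evaluations. Since $K$ is compact and $\varphi(f_0)=0$, a close enough approximation satisfies (4).

*Step 3: the distribution.* The Simultaneous Problem is unchanged when $\mathcal D$ is multiplied by a positive constant, so we do not normalize. Let the covariate measure be $\omega=\xi+\sum_{i\ge0}s_i\delta_{x_i}$. Choose disjoint intervals with

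$$|I_0|=\eta',\qquad |I_i|=\frac{\theta_i}{\omega(\{x_i\})\,\bar w(x_i)}\quad(i\ge1).$$

Define

$$\mathcal D=\xi\otimes\mathrm{Unif}(I_0)+\sum_{i\ge0}s_i\,\delta_{x_i}\otimes\mathrm{Unif}(I_i).$$

Let $C_j(x)$ be the union of $I_0$ and of those $I_i$, $i\ge1$, with $x_i=x$ and $j\notin A_i$. Then

$$\mathrm{err}_f(C_j)-\beta\int f\,d\omega=v_j(f)-\beta\int f\,d\xi,$$

so $C_j$ is $\beta$-valid by (4). Moreover,

$$\sum_j\mathrm{len}_{w_j}(C_j)=\sum_{i\ge1}\theta_i\sum_{j\notin A_i}\pi_j(x_i)+\eta'\int\bar w\,d\omega.$$

Now let $C$ be any $\alpha$-valid rule, and let $\gamma_i$ be the average of $C(x_i,\cdot)$ over $I_i$. Validity for $f_0$ gives $\sum_{i\ge1}\theta_i(1-\gamma_i)\le\alpha(1+\eta)$. Also $\sum_j\mathrm{len}_{w_j}(C)\ge\sum_{i\ge1}\theta_i\gamma_i$. Hence

$$\sum_j\big(\mathrm{len}_{w_j}(C)-\rho\,\mathrm{len}_{w_j}(C_j)\big)\ge\sum_{i\ge1}\theta_i\,b(x_i,A_i)-\alpha(1+\eta)-\rho\eta'\int\bar w\,d\omega.$$

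By (3), the right side is positive if we choose first $\eta$ and then $\eta'$ small enough. So $C$ fails for some $w_j$. ∎

### Proof of Corollary 2

For $\rho=1$, the choice $c_0=0$, $c_j=\sup_x\pi_j$ is feasible, which gives the upper bound. Conversely, feasibility says $\sum_j(\pi_j-c_j)_+\le c_0$, so $c_j\ge\sup_x\pi_j-c_0$. The objective is therefore at least $\beta\sum_j\sup_x\pi_j$ whenever $\beta\le1/J$. This proves part 1.

For part 2, feasibility implies $c_0+\sum_jc_j\ge1$. With $\beta=\alpha$, an objective value at most $\alpha$ then forces $c_0=0$ and $\sum_jc_j=1$. Such a $c$ is feasible exactly when $c_j\le\rho\inf_x\pi_j$ for all $j$. One exists exactly when $\rho\sum_j\inf_x\pi_j\ge1$. ∎

### Proof of Theorem 3

*Part 1.* Here $\Lambda\le|\mathcal X|$ by Proposition 5. Fix $(w,W)\in\mathcal Q$. For $x$ with $w(x)>0$, let $r_z(x)=W_z(x)/w(x)$. The vector $r(x)=(r_z(x))_z$ lies in $P$. Consider the feasible linear program

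$$\min_{\mu\ge0}\ \sum_x\mu(x)\quad\text{subject to}\quad\sum_x\mu(x)r_z(x)\ge\max_xr_z(x)\ \text{ for all }z,$$

where $x$ ranges over $\{w>0\}$.

Its dual maximizes $\sum_z\theta_z\max_xr_z(x)$ over $\theta\ge0$ with $\sum_z\theta_zW_z\le w$ on $\{w>0\}$. For such $\theta$, the functions $\theta_zW_z$ form a tuple in $\mathcal W$. Its posteriors satisfy $\pi_z\ge\theta_zr_z$ wherever $\theta_zr_z>0$. So the dual value is at most $\Lambda$, and some feasible $\mu$ has total mass at most $\Lambda$.

Put $m_z=r_z(x_z)$ if $w(x_z)>0$, and $m_z=0$ otherwise. Then $m\in[0,1]^{\mathcal Z}$ and $m\le\sum_x\mu(x)r(x)$, so $m\in\Lambda P$. Since $W_z$ vanishes wherever $w$ does, $g(m;w,W)=0$.

The function $g$ is affine in $m$ and linear in $(w,W)$. The set $\Lambda P\cap[0,1]^{\mathcal Z}$ is compact and convex, and $\mathcal Q$ is convex. By the minimax theorem, a single $m$ has $g\le0$ on all of $\mathcal Q$.

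Now let $(k,m)$ be any feasible pair. Write $m\le\sum_jc_jM^j$, where $\sum_jc_j=k$ and the $M^j$ are exclusion vectors of competitors. Since $m\le1$, the vote $C$ with these weights satisfies $C\le1-m$. Take a competitor $C'=1-M'$ and a shift $w$ with $\sum_xw(x)=1$. The point $W_z=M'_zw$ lies in $\mathcal Q$, and

$$\mathrm{len}_w(C)-\mathrm{len}_w(C')\le g(m;w,W)\le0.$$

*Part 2.* We use the following theorem [17, Theorem 6.4.9]. For rational polyhedra with a known bound on the bit size of their defining inequalities, linear optimization and separation reduce to each other in oracle-polynomial time. For polytopes, a bound on the bit size of the vertices is equivalent up to a polynomial. We apply this three times.

1. The vertices of $P$ are exclusion vectors with some coordinates set to zero. To maximize a linear function over $P$, replace its negative coefficients by zero, call the oracle, and zero those coordinates of the answer. Hence we can separate over $P$.
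2. The polytope $\mathcal Q$ is cut out by the inequalities of $\mathcal W$, the normalization, the bounds $0\le W_z\le w$, and one homogenized copy of the inequalities of $P$ for each $x$. Separation takes at most $|\mathcal X|$ separations over $P$. Hence we can optimize over $\mathcal Q$.
3. The feasible pairs $(k,m)$ with $k\le|\mathcal X|$ form a polytope. Separation takes one separation of $m/k$ from $P$ and one maximization of $g(m;\cdot)$ over $\mathcal Q$. Hence we can minimize $k$.

It remains to write down the vote. Run the separation routine for $P$ on $m/k$. Let $\mathcal C'$ consist of the polynomially many competitors that the oracle returns, together with one arbitrary competitor. The same oracle answers are correct for the family $\mathcal C'$, and the routine accepted. So $m/k$ lies in the polytope $P$ built from $\mathcal C'$. An explicit linear program now finds the weights. ∎

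## D Proofs of Section 4

### Proof of Theorem 4

Let $\beta=\alpha/k$ and $M_h(x,y)=\mathbf 1[S(x,y)>h(x)]$. By homogeneity, assume $\|w\|_\infty=1$. The set of such $w\in\mathcal W$ contains a $1/n$-net in sup norm with at most $(3n)^d$ points.

We use the following standard bound [18, Chapter 3]. Suppose a class of functions takes values in an interval of length one and has Rademacher complexity $\mathfrak R$. Then, with probability $1-\delta'$, all its empirical means are within $2\mathfrak R+\sqrt{\ln(2/\delta')/(2n)}$ of their expectations.

Put $r=\sqrt{2V\ln(n+2)/n}$. On any $n$ points, the functions $M_h$ and the zero function realize at most $(n+2)^V$ patterns, by Sauer's lemma. For each $w$ in the net, consider two classes.

- The functions $w(x)(M_h(x,y)-\beta)$ have $\mathfrak R\le r$, by Massart's lemma.
- The functions $x\mapsto\Gamma^{-1}\int w(x)\big(1-\sum_jc_jM_{h_j}(x,y)\big)_+d\nu(y)$, with $\sum_jc_j\le k$, have $\mathfrak R\le kr$. To see this, move the supremum inside the integral and apply the contraction lemma for each $y$. What remains is $k$ times the convex hull of $\{M_h(\cdot,y)\}\cup\{0\}$.

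The second class includes the lengths of the single rules $C_h^S$, because $k\ge1$.

Take a union bound with $\delta'=\delta/(2(3n)^d)$. Passing from the net to all $w$ costs $2/n$. So, with probability $1-\delta$, all deviations in the first class are at most $\varepsilon$, and all empirical lengths are within $k\Gamma\varepsilon$ of the true ones.

On this event, every $h\in\widehat{\mathcal H}$ has $\mathrm{err}_w(C_h^S)\le\beta\,\mathbb Ew+2\varepsilon$. Since $1-\widehat C\le\sum_jc_jM_{h_j}$, part 1 follows. It is trivial if $\widehat{\mathcal H}$ is empty.

On the same event, every $\beta$-valid $h$ belongs to $\widehat{\mathcal H}$. Restricting $\mathcal W$ to the sample cannot increase $\Lambda$. So Theorem 3 makes the empirical length of $\widehat C$ at most that of $C_h^S$ for every $w$. Two applications of the length deviation bound give part 2. ∎

## E Proofs of Section 5

### Proof of Proposition 5

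*Dimension bound.* Given a tuple, choose any points $x_1,\dots,x_J$ in $\{\bar w>0\}$. The matrix $(\pi_j(x_i))_{i,j}$ is stochastic and has rank at most $d$. It therefore has at most $d$ nonzero eigenvalues, each of modulus at most one. So its trace $\sum_j\pi_j(x_j)$ is at most $d$.

*The bound $2\beta$.* Intersect $\mathcal F_+$ with the plane spanned by two linearly independent members. Let $w_1,w_2$ generate the two boundary rays of this planar cone. If $\sup\pi_1<1$, then $w_2-\eta w_1\in\mathcal F_+$ for some $\eta>0$, which is impossible. The same holds for $\pi_2$, so Lemma 9 applies with $J=2$.

For the table, note that $\alpha^*(\beta,\rho)\le\alpha^*(\beta,1)\le\min\{1,\Lambda\beta\}$. It suffices to bound $\Lambda$ from above and to give matching tuples for Lemma 9.

*Cube.* The dimension bound gives $\Lambda\le p+1$. For the lower bound, use the coordinate functions and the constant $\eta$, evaluated at the unit vectors and at the origin.

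*Ball.* The tuple $(1+x_1,1-x_1)$ gives the lower bound. Identify $a+\langle v,x\rangle$ with $(a,v)$, so that $\mathcal F_+=\{a\ge\|v\|\}$. Write $[(a,v),(a',v')]=aa'-\langle v,v'\rangle$.

If $[\bar w,\bar w]=0$, then $\bar w$ spans an extreme ray and the $\pi_j$ are constant. Otherwise put

$$\tau_j=\frac{2[w_j,\bar w]}{[\bar w,\bar w]},\qquad u=\tau_j\bar w-w_j.$$

Then $[u,u]=[w_j,w_j]\ge0$, so $u\in\mathcal F_+\cup(-\mathcal F_+)$. Also $[u,\bar w]=[w_j,\bar w]\ge0$. Every nonzero member of $\mathcal F_+$ has positive product with $\bar w$, so $u\in\mathcal F_+$. Thus $\pi_j\le\tau_j$, and $\sum_j\tau_j=2$.

*Quadratic forms.* The tuple $(x_1^2,\dots,x_r^2)$ gives the lower bound. Write $w_j=x^\top A_jx$ with $A_j\succeq0$, and let $\bar A=\sum_jA_j$ have pseudoinverse $\bar A^{+}$. Then $A_j\preceq\mathrm{tr}(\bar A^{+}A_j)\,\bar A$. These traces sum to $\mathrm{rank}\,\bar A\le r$. ∎

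### Proof of Proposition 6

A rule that covers a Gaussian variable of standard deviation $s$ with probability $q$ has expected length at least $\sqrt{2\pi}\,sq$. Masses below are unnormalized, and asymptotic notation refers to $\sigma\to\infty$.

*Part 1.* Choose $t$ with $\alpha/d<t<\min\{\beta,1/d\}$. Take covariates $z_1,\dots,z_d,r_1,\dots,r_d$ and groups

$$G_1=\{z_1,\dots,z_d,r_1\},\qquad G_j=\{z_j,r_j\}\quad(j\ge2).$$

Give each $z_j$ mass $t$, and choose the masses of the $r_j$ so that every group has mass one. Each $r_j$ lies in only one group, so the indicators generate $\mathcal F_+$. Let the standard deviation be $\sigma^2$ at $z_1$, $\sigma$ at the other $z_j$, and $1$ at the $r_j$.

Let $C_j$ be empty at $z_j$. Elsewhere, let it be the central interval with miscoverage $\beta-t$. It is $\beta$-valid. Its length in $G_j$ is $O(\sigma)$ for $j=1$ and $O(1)$ for $j\ge2$.

By the constraint for $G_1$, an $\alpha$-valid rule has miscoverage at most $\alpha/(dt)<1$ at some $z_j$. Its length in $G_j$ is then $\Omega(\sigma)$ times that of $C_j$.

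*Part 2.* Take $G_1=\{z_1,r_1\}$, $G_2=\{z_2,r_2\}$ and $G_3=\{z_3,r_1,r_2\}$. Give each $z_i$ mass $\beta$ and each $r_i$ mass one. Let the standard deviation be $\sigma$ at $z_1,z_2$ and $1$ elsewhere.

Let $C_1$ use central intervals with miscoverages $1,\beta,1,\beta^2,\beta$ at $z_1,z_2,z_3,r_1,r_2$. Its miscoverage is exactly $\beta$ in each group, and its length in $G_1$ is $O(1)$. Define $C_2$ symmetrically.

Suppose a rule has miscoverage exactly $\alpha$ in each group, and let $e(x)$ be its miscoverage at $x$. Testing against $\mathbf 1_{G_1}+\mathbf 1_{G_2}-\mathbf 1_{G_3}$ gives

$$e(z_1)+e(z_2)-e(z_3)=\alpha.$$

So $e(z_j)\le(1+\alpha)/2<1$ for some $j\in\{1,2\}$, and the rule has length $\Omega(\sigma)$ in $G_j$. ∎

### Proof of Proposition 7

*Part 1.* Discard zero members of the tuple. Let $s_j=(\log w_j)'$ and $s=(\log\bar w)'=\sum_j\pi_js_j$. These lie in $[-1,1]$ almost everywhere, so $|s_j-s|\le1-s_js$. Since $\pi_j'=\pi_j(s_j-s)$, we get $\sum_j|\pi_j'|\le1-s^2\le1$. Summing

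$$2\sup_x\pi_j\le\pi_j(0)+\pi_j(T)+\int_0^T|\pi_j'|$$

over $j$ gives $\Lambda\le1+T/2$.

For the lower bound, use the weights of the truncated geometric mechanism from differential privacy. Let $t_i=iT/N$ for $0\le i\le N$, let $q=e^{-T/N}$, and put $w_i(x)=\lambda_ie^{-|x-t_i|}$. Take $\lambda_0=\lambda_N=1/(1+q)$, and $\lambda_i=(1-q)/(1+q)$ otherwise. Summing geometric series gives $\bar w(t_i)=1$ for every $i$. Therefore

$$\Lambda\ge\sum_i\lambda_i=1+N\tanh\frac T{2N},$$

which tends to $1+T/2$.

*Part 2.* For $0<t\le1$, let

$$b_t=1-\frac{\rho(1-t)}{1-t+Bt},\qquad \kappa=\sup_t\frac{b_t}t.$$

Given a tuple, put $\lambda_j=\inf w_j/\sum_i\inf w_i$. If $t=\sum_{j\in A}\lambda_j$ is positive, then $b(x,A)\le b_t\le\kappa t$. If $t=0$, then $b(x,A)\le0$. So $c_0=0$, $c_j=\kappa\lambda_j$ satisfies (1), and $\alpha^*(\beta,\rho)\le\kappa\beta$.

Conversely, let $t=s/J$ be rational. Choose distinct points $x_A$, one for each $s$-element subset $A\subseteq\{1,\dots,J\}$. Let $w_j=B$ at the points $x_A$ with $j\in A$, and $w_j=1$ elsewhere. Averaging (1) over the pairs $(x_A,A)$ gives $c_0+t\sum_jc_j\ge b_t$. For $\beta\le t$, the objective is therefore at least $\beta b_t/t$. So both the limit and the supremum in the statement equal $\kappa$.

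Finally, substitute $u=B-1+1/t$, which ranges over $[B,\infty)$. Then

$$\frac{b_t}t=\rho B+(B-1)(\rho-1)-(\rho-1)u-\frac{\rho B(B-1)}u.$$

For $1<\rho\le B$, the maximum is at $u^2=\rho B(B-1)/(\rho-1)\ge B^2$. For $\rho=1$, the supremum is approached as $u\to\infty$. In both cases $\kappa=\big(\sqrt{B\rho}-\sqrt{(B-1)(\rho-1)}\big)^2$. ∎
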